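# Noise trains linear recurrent networks into feedforward chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Many recurrent circuits compute the same input-output map, and intrinsic noise makes some of them better than others. Which one does learning choose? Existing theory for noisy linear recurrent neural networks (RNNs) treats a target with one time scale, for which the recurrent weights settle at a finite low-rank solution. We show that this case is exceptional. We consider any target filter with $n$ poles, any width $N\ge n$, and any nonzero level of isotropic noise. We prove that whenever gradient flow learns the task and the network's eigenvalues stay uniformly stable and bounded, it builds a feedforward chain with exactly $n$ stages. The gains along the chain diverge with training time $\tau$ as $\tau^{1/4},\tau^{1/8},\tau^{1/16},\dots$, and the rest of the network converges. The exponents are universal. The prefactors, leaks and feedback weights of the chain are explicit and do not depend on the initialization. The proof makes no alignment, low-rank or weak-noise approximation, and its hypotheses hold on a nonempty open set of initial conditions at every width.

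## 1 Introduction

A recurrent network can protect a signal from noise by passing it along a hidden feedforward chain. Such non-normal circuits have much better memory than normal ones (Ganguli et al., 2008) and are a standard model of working memory (Goldman, 2009). Chain-like motifs also appear in trained RNNs (Orhan & Pitkow, 2020), and recent work compares chains with circuits optimized for robustness and efficiency (Ritter & Chadwick, 2026; Qian & Pehlevan, 2026). It is less clear whether gradient-based learning *must* build a chain and, if so, how long the chain is and what its weights are.

Linear RNNs trained to filter white noise are a natural setting for this question (Proca et al., 2025; Bordelon et al., 2025). Vastola & Rajan (2026) added intrinsic noise to this model and studied a single-exponential target. Within a rank-one ansatz and without regularization, they found that the read-in weights grow without bound while the recurrent weights converge. General targets with several time scales have resisted analysis even without noise (Bordelon et al., 2025, Sec. V).

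Here we determine the long-time outcome of noisy learning for every target that a finite stable linear RNN can represent. The diverging read-in turns out to be the first link of a chain whose other links appear only when the task has more than one pole.

We make three contributions.

- We show that **a noisy network with more than one time scale is never at a critical point**. For isotropic noise, a matrix that noiseless learning conserves instead increases monotonically.
- We prove that **every successful training run builds a feedforward chain** whose length is the order of the task. Each gain is asymptotically an explicit multiple of the square root of the gain before it.
- We show that **this outcome is stable under changes of initialization** at every width. When the width equals the order of the task, it occurs as soon as the network beats every lower-order filter.

## 2 Mathematical formulation

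We use the model of Vastola & Rajan (2026) with isotropic noise and no weight penalty. The state $r\in\mathbb R^N$ and the output $y$ obey

$$\frac{dr}{dt}=Ar+x(t)\,u+\sigma\,\zeta(t),\qquad y=v^Tr,\qquad A=-\gamma I+W. \tag{1}$$

The scalar input $x$ and the vector $\zeta$ are independent white noise processes, and $\sigma>0$. Training $W$ is the same as training $A$, so the parameters are $\theta=(u,A,v)$. We require $A$ to be *stable*, meaning that its eigenvalues lie in the open left half-plane.

We write $|\cdot|$ for Euclidean and Frobenius norms. We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and for the Hilbert–Schmidt norm of maps into that space. Finally, $D=d/dt$.

### 2.1 Objective function

A perturbation $r$ of the state produces the output

$$(\mathcal Or)(t):=v^Te^{At}r .$$

Thus $\mathcal OA=D\mathcal O$, the learned filter is $f=\mathcal Ou$, and $Q:=\mathcal O^*\mathcal O$ is the observability Gramian.

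The target $f_*$ is any nonzero filter of a finite stable linear RNN. In lowest terms its Laplace transform is $\nu_*/\chi_*$, with $\chi_*$ monic. We call $n=\deg\chi_*$ its *order*. Complex and repeated poles are allowed. Half the stationary mean squared error is (Vastola & Rajan, 2026, App. A)

$$\boxed{\;J(\theta)=\tfrac12\|f-f_*\|^2+\tfrac{\sigma^2}{2}\operatorname{tr}Q\;} \tag{2}$$

### 2.2 Learning dynamics

All parameters follow gradient flow in the training time $\tau$:

$$\dot\theta=-\nabla J(\theta). \tag{3}$$

Let $J_{\rm th}$ be the infimum of $\frac12\|g-f_*\|^2$ over filters $g$ of order less than $n$, including $g=0$. It is positive (Appendix F).

**Definition.** A solution of (3) on $[0,\infty)$ is a *successful run* if $J<J_{\rm th}$ at some time and the eigenvalues of $A$ remain in a compact subset of the open left half-plane.

The first condition says that the network beats every filter with too few poles. The second constrains only the eigenvalues and does not bound the weights. It follows from the first when $N=n$ (Theorem 2).

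## 3 Noise prevents learning from coming to rest

A change of basis $r\mapsto e^{sX}r$ leaves $f$ unchanged and replaces $\mathcal O$ by $\mathcal Oe^{-sX}$. Its generator on parameter space, and the derivative of $J$ along that generator, are

$$\xi_X:=(Xu,\;XA-AX,\;-X^Tv),\qquad \partial_XJ=-\sigma^2\operatorname{tr}(QX). \tag{4}$$

**A conserved quantity becomes monotone.** Define the *balance matrix*
$$M:=uu^T-vv^T+AA^T-A^TA .$$
For symmetric $X$ we have $\frac{d}{d\tau}\operatorname{tr}(XM)=2\langle\dot\theta,\xi_X\rangle$. By (4),

$$\dot M=2\sigma^2Q\succeq0 . \tag{5}$$

**Critical points have at most one time scale.** This holds even for a general noise covariance $S\succ0$, where the noise term is $\frac12\operatorname{tr}(QS)$, and with a penalty $\frac\kappa2(|u|^2+|v|^2)$, $\kappa\ge0$. Stationarity along every $\xi_X$ gives
$$SQ=\kappa(uu^T-vv^T).$$
The left side is similar to a positive semidefinite matrix, and the right side has at most one positive eigenvalue. Hence $\mathcal O$ has rank at most one. Its range contains $f$ and is closed under differentiation, so $f$ is zero or a single exponential.

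A task with $n\ge2$ therefore cannot be learned by converging to finite weights. We now describe how the weights diverge.

## 4 Noise builds a feedforward chain

### 4.1 Chain coordinates

Apply Gram–Schmidt to $u,Au,\dots,A^{n-1}u$ to obtain orthonormal *stages* $e_0,\dots,e_{n-1}$. Define the *gains* and *cumulative gains*

$$b_0:=|u|,\qquad b_j:=e_j^TAe_{j-1}>0,\qquad d_j:=b_0b_1\cdots b_j .$$

Apply Gram–Schmidt in $L^2$, without normalizing, to $f_*,f_*',\dots,f_*^{(n-1)}$. Call the resulting functions $\phi_0,\dots,\phi_{n-1}$, and set $h_j:=\|\phi_j\|^2>0$.

### 4.2 The outcome of learning

**Theorem 1.** *Let $f_*$ have order $n$, let $N\ge n$, and let $\sigma>0$. Along every successful run, the stages are defined for all large $\tau$, and the following hold as $\tau\to\infty$.*

*(i) For $0\le j<n$,*
$$\boxed{\;b_j^2\sim\ell_j\,\tau^{\,2^{-j-1}},\qquad \ell_0=2\sigma\sqrt{h_0},\qquad \ell_j=\sqrt{2\ell_{j-1}h_j/h_{j-1}}\;} \tag{6}$$

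*(ii) The stages and the eigenvalues of $W$ converge, and there is a finite matrix $W_\infty$ such that*
$$\boxed{\;u=b_0e_0,\qquad W=\sum_{j=1}^{n-1}b_j\,e_je_{j-1}^T+W_\infty+o(1)\;} \tag{7}$$

*(iii) For $0\le i\le j<n$, the leaks, feedback weights and readout weights of the chain satisfy*
$$\frac{d_j}{d_i}\,e_i^TAe_j\to\frac{\langle\phi_i,\phi_j'\rangle}{h_i},\qquad d_j\,v^Te_j\to\phi_j(0).$$

*(iv) $\|f-f_*\|=O(\tau^{-1/2})$ and $J\sim\sigma\|f_*\|/(4\sqrt\tau)$.*

The proof occupies Appendices A–E.

**Learned connectivity is unboundedly non-normal.** Exactly $n-1$ singular values of $W$ diverge, at the rates $\tau^{1/8},\tau^{1/16},\dots$, although its eigenvalues converge. For $n=1$ none diverge, which is why the chain does not appear in the single-time-scale theory.

**The chain forgets its initialization.** Its orientation in state space and the remaining $N-n$ dimensions can depend on the initial weights. The quantities in (i) and (iii) depend only on $f_*$ and $\sigma$. The noise level enters them only through $\sigma^2\tau$, so weaker noise builds the same chain more slowly.

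**An example.** For $f_*(t)=te^{-t}$ we have $\phi_1=(1-t)e^{-t}$ and $h_0=h_1=\frac14$. On the span of the two stages,
$$A\approx\begin{pmatrix}0&-1/b_1\\ b_1&-2\end{pmatrix},\qquad b_0\sim(\sigma^2\tau)^{1/4},\qquad b_1\sim(4\sigma^2\tau)^{1/8}.$$
The feedback weight vanishes, but its product with the forward gain stays finite and keeps the poles in place.

### 4.3 Where the exponents come from

This subsection is heuristic. Noise injected into stage $j$ reaches the output through $\mathcal Oe_j=p_j(D)f/d_j$, where $p_j$ is a monic polynomial of degree $j$. When $f=f_*$, the noise term is therefore at least $\frac{\sigma^2}{2}\sum_jh_j/d_j^2$. Gradient flow on this bound gives, to leading order,
$$\frac{d}{d\tau}b_j^2\approx\frac{2\sigma^2h_j}{b_0^2\cdots b_j^2}.$$
Substituting $b_j^2=\ell_j\tau^{a_j}$ yields $2a_j=1-a_0-\dots-a_{j-1}$, and hence (6). Each gain weakens the pressure on the next, but never enough to stop it growing.

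The difficulty is that the force on a deep link is far smaller than the force on the links before it, and the weights need not start near a chain. The proof removes one link at a time. It subtracts the noise cost of the links already found and shows that the remaining loss can be reduced efficiently only by growing the next link.

## 5 Chain formation is stable under changes of initialization

**Theorem 2.** *The initial conditions of successful runs form a nonempty open set.*

*(i) If $N=n$, this set contains every stable network with $J<J_{\rm th}$.*

*(ii) If $N>n$, it contains a neighborhood of every network obtained from one in (i) by adding $N-n$ neurons with stable dynamics that are disconnected from the input, the output and the other neurons.*

The proof is in Appendix F. For $N=n$, the two theorems give a dichotomy with no side conditions: either the loss never falls below $J_{\rm th}$, or the network becomes the chain of Theorem 1.

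## 6 Discussion

Isotropic noise favors no direction of state space, yet it selects a circuit. It fixes the number of stages and the leading behavior of the weights between them. The result also makes testable predictions: at late times the leading singular values of $W$ should follow power laws whose exponents halve, while the eigenvalues barely move.

The closest earlier result is that of Vastola & Rajan (2026), whose increase of $u^2-v^2$ is the scalar case of (5). Schuessler et al. (2024) identified a slow phase of learning in which noise is suppressed by negative feedback. Noise in the optimizer or the labels is known to drive drift along symmetry directions (Ziyin et al., 2024; Ger & Barak, 2026), and Stock et al. (2022) use a rescaling symmetry to improve robustness. To our knowledge, neither convergence to a chain nor the hierarchy (6) has been obtained before.

Several ingredients are classical. Minimizing Gramian noise gains over changes of basis goes back to Mullis & Roberts (1976), and $M$ comes from the theory of balanced realizations (Helmke & Moore, 1994). Appendix B adapts a zero-counting argument from system identification (Söderström & Stoica, 1982). Lemma 2 is an infinitesimal form of pole placement. The comparison of loss decay with norm growth in Appendix D is inspired by the margin analysis of Lyu & Li (2020).

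**Limitations and future work.** Theorems 1 and 2 concern gradient flow with scalar input and output, isotropic noise and no weight penalty. With anisotropic noise or penalized read-in and readout weights, Section 3 still excludes finite solutions with several time scales, but we have not determined the growth law. We do not prove that small random initializations are successful. The results are asymptotic, and because the exponents are small, only the first few links may be visible in practice.

## Appendix A. Conventions and basic estimates

**Uniformity.** Theorem 2 requires estimates that are uniform over trajectories. Fix a compact subset $K$ of the open left half-plane and numbers $C_0<\infty$ and $J_0<J_{\rm th}$. Call a solution of (3) on $[0,\tau_1]$ *admissible* if $|\theta(0)|\le C_0$, $J(\theta(0))\le J_0$, and the spectrum of $A$ stays in $K$. After a time shift, every initial segment of a successful run is admissible for one choice of $K,C_0,J_0$.

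Constants $C$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $f_*,N,\sigma,K,C_0,J_0$. The symbols $o(\cdot)$, $\sim$ and $\to$ refer to $\tau\to\infty$, uniformly over admissible solutions with $\tau_1\ge\tau$. A *sequence* means a sequence of points on admissible solutions, possibly different ones, at times tending to infinity. A limit holds uniformly exactly when it holds along every sequence.

Since $\dot J=-|\nabla J|^2$,
$$\int_0^\tau|\nabla J|^2\le J_0,\qquad|\theta(\tau)|\le C_0+\sqrt{J_0\tau}. \tag{A1}$$
By (5), $M\succeq-CI$. Evaluating $w^TMw$ shows that, for every vector $w$,
$$|Aw|^2\le|A^Tw|^2+(u^Tw)^2+C|w|^2. \tag{A2}$$

**Equivalence of norms.** Let
$$\mathcal V:=\ker\chi_*(D)=\operatorname{span}(f_*,\dots,f_*^{(n-1)}).$$
Every $g\in\operatorname{ran}\mathcal O+\mathcal V$ solves $\chi(D)g=0$ with $\chi(s)=\det(s-A)\chi_*(s)$. These polynomials lie in a compact set of stable monic polynomials. The solution is linear in its initial data and depends continuously on $\chi$ in $L^1\cap L^2$. Hence, for such $g$, polynomials $p$ of bounded degree with coefficient norm $|p|$, and $h\in L^2$,
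$$\|g\|\asymp\max_{i<N+n}|g^{(i)}(0)|,\qquad\|p(D)g\|\lesssim|p|\,\|g\|,\qquad\|g*h\|\lesssim\|g\|\,\|h\|. \tag{A3}$$
In particular, $|p(A^T)v|\lesssim\|p(D)\mathcal O\|$.

**Feedback variations.** For polynomials $p,q$, define
$$\xi_{p,q}:=\big(0,\;uv^Tq(A),\;p(A^T)v\big).$$
By Duhamel's formula and (A3), the derivative of $g=\mathcal Or$ along this variation, for fixed $r$, and the size of the variation satisfy
$$\delta g=p(D)g+f*q(D)g,\qquad|\xi_{p,q}|\lesssim\|p(D)\mathcal O\|+|u|\,\|q(D)\mathcal O\|. \tag{A4}$$
Adding a matrix $uw^T$ to $A$ changes neither the stages nor the gains, so $\xi_{p,q}$ leaves both fixed.

## Appendix B. The loss tends to zero

**Lemma 1.** $J\to0$.

*Proof.* Suppose $J\ge c>0$ along a sequence with times $\tau_i$. By (A1), the $i$th solution has a time $t_i\in[1,\tau_i]$ at which $t_i|\nabla J|^2\le J_0/\log\tau_i$. At these earlier points $J\ge c$ and $(1+|\theta|)|\nabla J|\to0$. Equation (4) with $X=I$ then gives $\operatorname{tr}Q\to0$.

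By (A3) and compactness, along a subsequence $f$ converges, with all its derivatives, to a filter $f_\infty$. Write its transform in lowest terms as $\nu/\chi$, and let $m=\deg\chi$. Since $\frac12\|f_\infty-f_*\|^2\le J_0<J_{\rm th}$, we have $m\ge n$.

By (A4), the derivatives of $J$ and of $\operatorname{tr}Q$ along each $\xi_{p,q}$ tend to zero. Hence $f_\infty-f_*$ is orthogonal to every function $p(D)f_\infty+f_\infty*q(D)f_\infty$. The transforms of these functions are $(\pi_1\chi+\pi_2\nu)/\chi^2$ with arbitrary $\pi_1,\pi_2$ of degree less than $m$. Since $\nu$ and $\chi$ are coprime, the functions fill $\ker\chi(D)^2$.

It follows that the transform of $f_\infty-f_*$ vanishes at the negatives of the $2m$ roots of $\chi^2$, counted with multiplicity. Its numerator $\nu\chi_*-\nu_*\chi$ has degree less than $m+n\le2m$. Thus $f_\infty=f_*$ and $J\to0$ at the chosen points, a contradiction. ∎

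From now on $\tau$ is large. The functions $f^{(j)}=\mathcal OA^ju$, $j<n$, are then linearly independent. The stages and gains are therefore well defined and smooth in $\theta$.

We also need a variation that corrects the filter without moving the chain. Choose polynomials with $q_1\chi_*+q_2\nu_*=1$, and set
$$Tg:=(q_1\chi_*)(D)g+f_**(q_2\chi_*)(D)g .$$
Clearly $T$ vanishes on $\mathcal V$. The transform of $p(D)g$ is $p\hat g$ minus a polynomial, so the transform of $Tg-g$ is a polynomial divided by $\chi_*$. It is also strictly proper. Therefore
$$Tg-g\in\mathcal V. \tag{B1}$$
Write
$$\varepsilon:=f-f_*,\qquad\varepsilon_\lambda:=f-\lambda f_*,\qquad\omega:=\|\chi_*(D)\mathcal O\|.$$

**Lemma 2.** *Let $\lambda=1+o(1)$. There is a variation $\xi$ that fixes the stages and gains, has $|\xi|\lesssim(1+b_0)\omega+\|\varepsilon_\lambda\|$, and satisfies, for every $g=\mathcal Or$,*
$$\delta f=\varepsilon_\lambda+o(\|\varepsilon_\lambda\|),\qquad\delta g=Tg+o(\|g\|),\qquad\|\delta g\|\lesssim\|\chi_*(D)g\|+\|\varepsilon_\lambda\|\,\|g\|.$$

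*Proof.* By (B1), $\varepsilon_\lambda-T\varepsilon_\lambda=\lambda\pi(D)f_*$ for a polynomial $\pi$ of degree less than $n$ with $|\pi|\lesssim\|\varepsilon_\lambda\|$. Take $\xi=\xi_{p,q}$ with $p=q_1\chi_*+\pi$ and $q=q_2\chi_*$. Then (A4) gives the bound on $|\xi|$ and
$$\delta g=Tg+\varepsilon*q(D)g+\pi(D)g.$$
For $g=f$ this equals $\varepsilon_\lambda+\varepsilon*q(D)\varepsilon_\lambda+\pi(D)\varepsilon_\lambda$. The claims follow from (A3) and Lemma 1. ∎

## Appendix C. Geometry of a partly built chain

### C.1 Notation and the induction hypothesis

For $0\le j\le n$, let $\Pi_j$ be the orthogonal projector onto $\{e_0,\dots,e_{j-1}\}^\perp$. Let $P_j$ be the orthogonal projector in $L^2$ onto $\operatorname{span}(f,\dots,f^{(j-1)})$, and set $R_j:=\|\mathcal O\Pi_j\|^2$. For $j<n$, set
$$g_j:=\mathcal Oe_j,\qquad U_j:=\|P_jg_j\|^2 .$$
There is a monic polynomial $p_j$ of degree $j$ with $d_je_j=p_j(A)u$, so $d_jg_j=p_j(D)f$. Thus $g_0,\dots,g_{j-1}$ span the range of $P_j$, and
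$$d_j(1-P_j)g_j=\phi_j+O(\|\varepsilon\|),\qquad\|g_j\|^2=U_j+\frac{h_j+O(\|\varepsilon\|)}{d_j^2}. \tag{C1}$$

The product $d_0\cdots d_j$ is the volume spanned by $u,\dots,A^ju$. Its logarithmic derivative along $\xi_X$ is $\sum_{i\le j}e_i^TXe_i$. Hence
$$\partial_X\log d_j=e_j^TXe_j. \tag{C2}$$

Define the *links* $B_0:=(u,0,0)$ and $B_j:=(0,b_je_je_{j-1}^T,0)$, and put $Y_j:=\xi_{\Pi_j}$. For $j<n$,
$$Y_j=B_j-Z_j,\qquad Z_j:=\big(0,\;(I-\Pi_j)A\Pi_j,\;\Pi_jv\big).$$
Flowing along $Y_j$ for time $s$ fixes $f$ and the stages. It multiplies $B_j$ by $e^s$, multiplies $Z_j$ and $\mathcal O\Pi_j$ by $e^{-s}$, and changes no other weights.

The weights and the loss left after removing $k$ links are measured by
$$\beta_k^2:=1+\Big|\theta-\sum_{j<k}B_j\Big|^2=1+|\theta|^2-\sum_{j<k}b_j^2,$$
$$\Delta_k:=\|\varepsilon\|^2+\sigma^2\Big(\sum_{j<k}U_j+R_k\Big).$$
Set $a_j:=2^{-j-1}$ and $d_{-1}:=1$. For $0\le k\le n$, consider the statement

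> **(H$_k$)** $\;b_j^2\sim\ell_j\tau^{a_j}$ for all $j<k$; $\;d_{k-1}^2\Delta_k\to0$; and, if $k\ge1$, $\;\beta_k=o(b_{k-1})$.

Lemma 1 is (H$_0$). Assume (H$_k$) for the rest of this appendix, and abbreviate $\beta=\beta_k$ and $d=d_{k-1}$.

The recursion in (6) is equivalent to $a_j\ell_j\,(\ell_0\cdots\ell_j)=2\sigma^2h_j$. So for $j<k$,
$$b_j^2d_j^2\asymp\tau,\qquad\frac{\sigma^2h_j}{b_j^2d_j^2}\sim\frac{a_j}{2\tau},\qquad b_j^2\asymp b_{j-1}\ \ (j\ge1). \tag{C3}$$
By (C1), $d_jg_j\to\phi_j$ for $j<k$. In particular $p_j$ is bounded. Since $\chi_*(D)f=\chi_*(D)\varepsilon_\lambda$ for every $\lambda$, we obtain
$$R_j\lesssim d_j^{-2},\qquad\|\chi_*(D)g_j\|\lesssim\|\varepsilon_\lambda\|/d_j\qquad(j<k). \tag{C4}$$

### C.2 Existing links barely disturb the other weights

Define
$$\rho:=\beta\big(b_{k-1}^{-1}+d\sqrt{R_k}\big)\ \text{ if }k\ge1,\qquad\rho:=|v|\ \text{ if }k=0.$$
In both cases $\rho=o(\beta)$. Let $F$ be any smooth function of $b_0,\dots,b_{k-1}$, and write $E:=J-F$ and $\eta:=|\nabla E|$.

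**Lemma 3.**

*(a) $|Z_j|\lesssim\rho$ for $j\le\min(k,n-1)$.*

*(b) For $j<k$, the derivative of $e_j$ along any unit variation is $O(1/b_j)$, and $|\nabla(b_j^2/2)-B_j|\lesssim\rho$.*

*(c) $\|P_j\mathcal O\Pi_j\|\lesssim\beta d\eta$ for $j\le k$.*

*Proof.* The case $k=0$ is immediate, so let $k\ge1$.

(a) For any vector $r$, the identity $\mathcal OA=D\mathcal O$ reads
$$\sum_{i<k}(e_i^TAr)\,g_i=D\mathcal Or-\mathcal O\Pi_kAr. \tag{C5}$$
We have $|\Pi_kA|\le\beta$, and the functions $d_ig_i$ tend to an orthogonal family. So for unit $r$,
$$|e_i^TAr|\lesssim d_i\big(\|\mathcal Or\|+\beta\sqrt{R_k}\big). \tag{C6}$$
If $r\in\operatorname{ran}\Pi_{i+1}$, then $d_i\|\mathcal Or\|\le d_i\sqrt{R_{i+1}}$. This is $O(1/b_{i+1})$ when $i+1<k$, and it equals $d\sqrt{R_k}$ when $i+1=k$. Hence $|e_i^TA\Pi_{i+1}|\lesssim\rho$. Also $|v|\lesssim\sqrt{R_0}\lesssim1/b_0\lesssim\rho$.

(b) Let $\delta$ denote differentiation along a unit variation, and write $A_{ij}=e_i^TAe_j$. The case $j=0$ is clear. For $j\ge1$, differentiate $Ae_{j-1}=b_je_j+\sum_{i<j}A_{i,j-1}e_i$ and apply $\Pi_j$. Using $\delta e_i\perp e_i$, and $\Pi_jAe_i=0$ for $i\le j-2$, we get
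$$\delta b_j\,e_j+b_j\Pi_{j+1}\delta e_j=\Pi_j(\delta A)e_{j-1}+\Pi_jA\Pi_j\,\delta e_{j-1}-\sum_{i<j}A_{i,j-1}\Pi_j\delta e_i .$$
By induction, $|\delta e_i|\lesssim1/b_{j-1}$ for $i<j$. Also $|\Pi_jA\Pi_j|\lesssim b_j$ and $|A_{i,j-1}|\le\beta$. The right side is therefore $O(1)$, so $|\Pi_{j+1}\delta e_j|\lesssim1/b_j$. The other components, $e_i^T\delta e_j=-e_j^T\delta e_i$ for $i<j$, obey the same bound.

Now take the $e_j$ component of the identity. Since $|e_j^TA\Pi_j|\le\beta$,
$$|\delta b_j-e_j^T(\delta A)e_{j-1}|\lesssim\beta/b_{j-1}.$$
Multiplying by $b_j$ and using $b_j/b_{j-1}\asymp1/b_j$ completes (b).

(c) Let $i<j\le k$, let $r\in\operatorname{ran}\Pi_j$ be a unit vector, and put $X=e_ir^T$. By (C2), $\partial_XF=0$, so $\partial_XE=-\sigma^2\langle g_i,\mathcal Or\rangle$. Since $Xu=0$,
$$|\xi_X|\le|A^Tr|+|Ae_i|+|v|.$$
This is $O(b_{i+1})$ if $i+1<k$, and $O(\beta)$ if $i+1=k$. In both cases $|\langle d_ig_i,\mathcal Or\rangle|\lesssim\beta d\eta$. The claim follows because $d_ig_i\to\phi_i$. ∎

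Put $\mu_j:=-b_j^{-1}\,\partial F/\partial b_j$, so that $-\nabla F=\sum_{j<k}\mu_j\nabla(b_j^2/2)$. For both choices of $F$ used below, (C3) gives $\mu_j\sim a_j/(2\tau)$. Lemma 3 then yields
$$\dot\theta=-\nabla E+\sum_{j<k}\mu_jY_j+O(\rho/\tau). \tag{C7}$$
It also gives $\beta\nabla\beta=\theta-\sum_{j<k}B_j+O(\rho)$, so $|\nabla\beta|\le1+o(1)$. Flowing along $Y_j$ with $j<k$ cannot increase $\beta$. Therefore
$$\dot\beta\le(1+o(1))\,\eta+O(\rho/\tau). \tag{C8}$$

## Appendix D. Growth of the next link

In this appendix we prove that (H$_k$) implies (H$_{k+1}$) for $k<n$. Take
$$F=\frac{\sigma^2}2\sum_{j<k}\frac{h_j}{d_j^2}.$$

By (C1), $R_k\ge\|g_k\|^2\gtrsim(db_k)^{-2}\ge(d\beta)^{-2}$. Since $d^2R_k\to0$, it follows that $\beta\to\infty$. If $k\ge1$, then $d^2\beta^2=o(\tau)$, so
$$d_j^{-4}\lesssim\tau^{-1}=o(R_k)\qquad(j<k). \tag{D1}$$
The errors $O(\|\varepsilon\|/d_j^2)$ in (C1), for $j\le k$, are therefore $o(\Delta_k)$. Hence
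$$2E\sim\Delta_k\sim\Delta_{k+1}+\frac{\sigma^2h_k}{d^2b_k^2}. \tag{D2}$$
In particular, $E>0$ and $d^2E\to0$.

### D.1 A sharp lower bound on the gradient

**Lemma 4.** *Along any sequence with $\eta=O(E/\beta)$,*
$$\sigma^2R_k\sim2E\qquad\text{and}\qquad\beta\eta\ge(2-o(1))E.$$
*If moreover $\beta\eta\sim2E$, then $2E\sim\sigma^2h_k/(d^2\beta^2)$.*

*Proof.* **Step 1: $\omega^2=o(E)$.** By (C4) and (A3), $\omega^2\lesssim E$. For $i<N+n$, let $w_i=(A^T)^i\chi_*(A^T)v$, so that
$$w_i^Tr=\big(D^i\chi_*(D)\mathcal Or\big)(0).$$
Let $w$ be the longest of these vectors. By (A3),
$$|w|\asymp\omega,\qquad|A^Tw|\lesssim\omega,\qquad|w^Tr|\lesssim\|\chi_*(D)\mathcal Or\|\ \text{ for all }r.$$
Taking $r=u$, $r=e_j$ and $r=w$ gives
$$|w^Tu|\lesssim\|\varepsilon\|,\qquad|w^Te_j|\lesssim\|\varepsilon\|/d_j\ \ (j<k),\qquad\omega^2\lesssim\|\mathcal Ow\|.$$
The balance inequality (A2) now gives $|Aw|\lesssim\sqrt E$. Hence $X=ww^T$ has $|\xi_X|\lesssim E$. By (4) and (C2),
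$$\partial_XE=-\sigma^2\|\mathcal Ow\|^2+\sigma^2\sum_{j<k}h_j(w^Te_j)^2/d_j^2 .$$
Using $\eta=o(E)$ and (D1),
$$\omega^4\lesssim\eta E+\|\varepsilon\|^2\sum_{j<k}d_j^{-4}=o(E^2).$$

**Step 2: $\|\varepsilon\|^2=o(E)$.** Use the variation $\xi$ of Lemma 2 with $\lambda=1$. It satisfies $|\xi|=o(\beta)$. For $k=0$ this is because $b_0\le\beta$ and $\omega\to0$. For $k\ge1$ it is because $b_0\omega\lesssim d\sqrt E\to0$. Thus $\langle\nabla E,\xi\rangle=o(E)$.

Since $\xi$ fixes $F$, we also have
$$\langle\nabla E,\xi\rangle=(1+o(1))\|\varepsilon\|^2+\sigma^2\langle\mathcal O,\delta\mathcal O\rangle .$$
In the last term, each stage $j<k$ contributes $O(\|\varepsilon\|/d_j^2)=o(E)$, by (C4) and (D1). The range of $\Pi_k$ contributes $O(\sqrt{R_k}\,\omega+\|\varepsilon\|R_k)=o(E)$, by Step 1. This proves Step 2.

**Step 3: $U_j=o(E)$ for $j\le k$.** By Lemma 3(c), $U_j\lesssim\beta^2d^2\eta^2=O(d^2E^2)=o(E)$.

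**Step 4: conclusion.** Steps 2 and 3 and (D2) give $\sigma^2R_k\sim2E$. The derivative of $E$ along $Y_k$ is $-\sigma^2R_k$, and $|Y_k|\le b_k+o(\beta)$ by Lemma 3(a). So
$$(2-o(1))E\le\eta\,(b_k+o(\beta)).$$
Since $b_k\le\beta$, the lower bound follows.

If $\beta\eta\sim2E$, the same inequality forces $b_k\sim\beta$. Then
$$|Y_{k+1}|^2\le\beta_{k+1}^2=\beta^2-b_k^2=o(\beta^2).$$
The derivative of $E$ along $Y_{k+1}$ is $-\sigma^2R_{k+1}$, so $R_{k+1}=o(E)$. Hence $\Delta_{k+1}=o(E)$, and (D2) gives the last claim. ∎

Every sequence has a subsequence on which $\beta\eta/E$ is bounded or tends to infinity. Lemma 4 therefore implies the uniform bounds
$$\beta\eta\ge(2-o(1))E,\qquad\sigma^2R_k\ge2E-o(\beta\eta). \tag{D3}$$

### D.2 A Lyapunov function in logarithmic time

Write $a=a_k$, and note that $\sum_{j<k}a_j=1-2a$. For $j<k$, the derivative of $E$ along $Y_j$ is
$$-\sigma^2\Big[\sum_{j\le i<k}\big(\|g_i\|^2-h_i/d_i^2\big)+R_k\Big]\le-\sigma^2R_k+o(E).$$
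Combining this with (C7) and (D3),
$$\dot E\le-\eta^2-(1-2a)E/\tau+o(\beta\eta/\tau). \tag{D4}$$

Rescale by
$$\bar E=\tau^{1-a}E,\qquad\bar\beta=\tau^{-a/2}\beta,\qquad\bar\eta=\tau^{1-a/2}\eta,$$
and in this subsection let a prime denote $\tau\,d/d\tau$. Then (D4) and (C8) become
$$\bar E'\le a\bar E-\bar\eta^2+o(\bar\beta\bar\eta),\qquad\bar\beta'\le-\tfrac a2\bar\beta+\bar\eta+o(\bar\beta+\bar\eta).$$
For $V:=\bar E+\frac a4\bar\beta^2$, these combine to give
$$V'\le-\big(\bar\eta-\tfrac a2\bar\beta\big)^2-\tfrac a2\big(\bar\beta\bar\eta-2\bar E\big)+o(\bar\beta^2+\bar\eta^2). \tag{D5}$$

By (D2) and $b_k\le\beta$,
$$\bar E\bar\beta^2\ge(1-o(1))\,\frac{\sigma^2h_k\tau^{1-2a}}{2d^2}=\frac{a\ell_k^2}4-o(1). \tag{D6}$$
The arithmetic–geometric mean inequality then gives $V\ge V_*-o(1)$, where $V_*:=a\ell_k/2$.

**Claim.** For every $V_1>V_*$ there are $c>0$ and $\tau_0$ such that $V'\le-cV$ whenever $\tau\ge\tau_0$ and $V\ge V_1$.

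Suppose not. Then some sequence has $V\ge V_1$ and $V'\ge-o(V)$. By (D3), $V\lesssim\bar\beta^2+\bar\eta^2$ and $\bar\beta\bar\eta-2\bar E\ge-o(\bar\beta\bar\eta)$. So (D5) forces first $\bar\eta\sim\frac a2\bar\beta$ and then $\bar\beta\bar\eta\sim2\bar E$. In particular, $\bar E\sim\frac a4\bar\beta^2$. The last part of Lemma 4 now gives $\bar E\bar\beta^2\to a\ell_k^2/4$. Hence $V\to V_*$, a contradiction.

By (A1) and $E\le J_0$, the value $V(\tau_0)$ is uniformly bounded. The claim therefore shows that $V\to V_*$. Together with (D6), this forces
$$\bar\beta^2\to\ell_k,\qquad\bar E\to a\ell_k/4,$$
and so $2E\sim\sigma^2h_k/(d^2\beta^2)$. Comparing with (D2) gives $b_k\sim\beta$ and $d_k^2\Delta_{k+1}\to0$. It follows that $b_k^2\sim\ell_k\tau^{a_k}$ and $\beta_{k+1}=o(b_k)$. This is (H$_{k+1}$).

By induction (H$_n$) holds, which proves Theorem 1(i). It also gives
$$J\sim\frac{\sigma^2h_0}{2b_0^2}\sim\frac{\sigma\|f_*\|}{4\sqrt\tau}.$$

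## Appendix E. Convergence of the rest of the network

Now take $k=n$, so that $\beta^2d^2=o(\tau)$. Put $\alpha:=2^{-n-3}$. Then $\alpha\le1/16$ and $d\tau^{-1/2}\asymp b_{n-1}^{-1}\lesssim\tau^{-\alpha}$.

### E.1 The residual loss

At this precision we must account for the fact that noise slightly shrinks the best filter. Let $\lambda:=b_0^2/(b_0^2+\sigma^2)=1-O(\tau^{-1/2})$, and take
$$F=\frac{(1-\lambda)h_0}2+\frac{\sigma^2}2\sum_{1\le j<n}\frac{h_j}{d_j^2}.$$
Since $g_0=f/b_0$, completing the square gives
$$E=\frac{\|\varepsilon_\lambda\|^2}{2\lambda}+\frac{\sigma^2}2\sum_{1\le j<n}\Big(\|g_j\|^2-\frac{h_j}{d_j^2}\Big)+\frac{\sigma^2}2R_n. \tag{E1}$$
For $j\ge1$ we have $d_j^{-2}\lesssim\tau^{-3/4}$. The errors in (C1) thus satisfy
$$\|\varepsilon\|/d_j^2\lesssim(\|\varepsilon_\lambda\|+\tau^{-1/2})\tau^{-3/4}\le o(\|\varepsilon_\lambda\|^2)+O(\tau^{-5/4}).$$
So, for a large enough constant $C_1$,
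$$\tilde E:=E+C_1\tau^{-5/4}\;\asymp\;G:=\|\varepsilon_\lambda\|^2+\sum_{j<n}U_j+R_n+\tau^{-5/4}.$$

Apply Lemma 2 with this $\lambda$. By (C4), $\omega^2\lesssim G$, so $|\xi|\lesssim d\sqrt G$. Differentiate the three terms of (E1) along $\xi$.

- The first term gives $(1+o(1))\|\varepsilon_\lambda\|^2$.
- The second term gives $O(\tau^{-3/4}\|\varepsilon_\lambda\|)$, by (C4).
- For the third, let $g=\mathcal Or$ with $r\in\operatorname{ran}\Pi_n$. By (B1), $\delta g=g+\phi+o(\|g\|)$ with $\phi\in\mathcal V$ and $\|\phi\|\lesssim\|g\|$. Since $\|\phi-P_n\phi\|=o(\|\phi\|)$, we get $\langle g,\delta g\rangle\ge\frac12\|g\|^2-C\|P_ng\|^2$.

Lemma 3(c) bounds $\|P_n\mathcal O\Pi_n\|^2$ and each $U_j$ by $C\beta^2d^2\eta^2$. Altogether,
$$G\lesssim\eta d\sqrt G+\beta^2d^2\eta^2+\tau^{-5/4},$$
and hence
$$\sqrt G\lesssim\beta d\eta+\tau^{-5/8}. \tag{E2}$$

### E.2 The remaining motion has finite length

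From (E2), $\beta^2d^2=o(\tau)$ and the definition of $\rho$,
$$\rho/\tau\le o(\eta)+C\beta\tau^{-1-\alpha},$$
$$G/\tau\le o(\eta^2)+C\tau^{-9/4},\qquad\tau^{-3/2}\sqrt G\lesssim\beta\eta\,\tau^{-1-\alpha}+\tau^{-17/8}.$$
By (E1), the derivative of $E$ along each $Y_j$ with $j<n$ is $O(G+\tau^{-1/2}\sqrt G)$. The second term arises because $Y_0$ changes $\lambda$ at the rate $2\lambda(1-\lambda)$. Inserting these bounds in (C7) and (C8), and using $\beta\ge1$, gives
$$\frac{d\tilde E}{d\tau}\le-\tfrac12\eta^2+C\beta^2\tau^{-2-2\alpha},\qquad\dot\beta\le2\eta+C\beta\tau^{-1-\alpha}.$$

Let $L:=\tau^{1+\alpha}\tilde E+\beta^2$. By (E2) and Young's inequality,
$$\tau^\alpha\tilde E\le o(\tau^{1+\alpha}\eta^2)+C\tau^{-1-\alpha},\qquad4\beta\eta\le\tfrac18\tau^{1+\alpha}\eta^2+32\beta^2\tau^{-1-\alpha}.$$
Therefore
$$\dot L\le-\tfrac14\tau^{1+\alpha}\eta^2+C\tau^{-1-\alpha}L.$$
By (A1), $L$ is uniformly bounded at any fixed large time. Gronwall's inequality then bounds both $L$ and $\int\tau^{1+\alpha}\eta^2\,d\tau$ from that time on. Consequently,
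$$\beta\lesssim1,\qquad G\lesssim\tau^{-1-\alpha},\qquad\rho\lesssim\tau^{-\alpha},\qquad\int_\tau^{\tau_1}\eta\lesssim\tau^{-\alpha/2},$$
where the last bound uses Cauchy–Schwarz. In particular,
$$\|\varepsilon\|\le\sqrt G+(1-\lambda)\|f_*\|\lesssim\tau^{-1/2},$$
which completes Theorem 1(iv).

Equation (C7) now reads $\dot\theta=\sum_{j<n}\mu_jY_j+\xi$, with a remainder $\xi$ that satisfies $\int_\tau^{\tau_1}|\xi|=o(1)$. Along $Y_j$, the stages are fixed and $\theta-\sum_iB_i$ has derivative $-Z_j=O(\tau^{-\alpha})$. Along $\xi$, both have derivative $O(|\xi|)$, by Lemma 3(b). Since $\mu_j\lesssim1/\tau$, the stages and $\theta-\sum_iB_i$ have total variation $o(1)$ after time $\tau$. This proves (7) and the convergence of the stages.

### E.3 The limiting circuit and its spectrum

Take $r=e_j$ in (C5) and multiply by $d_j$:
$$\sum_{i<n}\Big(\frac{d_j}{d_i}\,e_i^TAe_j\Big)d_ig_i=D(d_jg_j)+O(d\beta\sqrt{R_n})=\phi_j'+o(1).$$
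Since $d_ig_i\to\phi_i$, the coefficients converge to the matrix of $D$ on $\mathcal V$ in the basis $(\phi_i)$. Also $d_jv^Te_j=d_jg_j(0)\to\phi_j(0)$. This proves Theorem 1(iii).

Let $\Gamma:=\sum_{j<n}d_je_je_j^T+d\,\Pi_n$. Split $\Gamma^{-1}A\Gamma$ into blocks according to the span of the stages and its complement.

- The upper left block converges to the matrix just found, whose characteristic polynomial is $\chi_*$.
- The upper right block is $O(d\beta\sqrt{R_n})=o(1)$, by (C6).
- The lower left block is bounded, because only its last column $\Pi_nAe_{n-1}$ can be nonzero.
- The lower right block $\Pi_nA\Pi_n$ is bounded and varies by $o(1)$ after time $\tau$, by Section E.2.

So the characteristic polynomial of $A$, and hence its spectrum, changes by $o(1)$ after time $\tau$, uniformly over admissible solutions. This completes the proof of Theorem 1. ∎

## Appendix F. Characterization of successful runs

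**Limits of filters.** Let $f_i$ be filters of order at most $m$ that converge weakly in $L^2$ to $f_\infty$. Their Laplace transforms $\nu_i/\chi_i$ converge pointwise in the right half-plane. Scale $\chi_i$ to have unit coefficient norm, and pass to a subsequence with $\chi_i\to\chi\ne0$. Then the $\nu_i$ converge to a polynomial $\nu$, and $\hat f_\infty=\nu/\chi$.

The bound $|\hat f_\infty(s)|\le\|f_\infty\|/\sqrt{2\operatorname{Re}s}$ shows that this rational function is strictly proper and has no pole in the closed right half-plane. So $f_\infty$ has order at most $m$. Its order is less than $m$ if a pole of $f_i$ tends to infinity, because $\deg\chi$ then drops. The same holds if a pole tends to the imaginary axis, because that root must cancel.

Bounded sequences in $L^2$ have weakly convergent subsequences, and the norm is weakly lower semicontinuous. Taking $m=n-1$ therefore shows that $J_{\rm th}>0$. Taking $m=n$ shows that the filters of order at most $n$ with $\frac12\|f-f_*\|^2\le J_0<J_{\rm th}$ have their poles in a compact subset of the open left half-plane.

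**The case $N=n$.** If $J\le J_0<J_{\rm th}$, then $f$ has order exactly $n$, so its poles are the eigenvalues of $A$. Since $J$ decreases, these eigenvalues stay in a compact stable set. By (A1) the weights cannot blow up in finite time, so the run exists forever and is successful. This proves Theorem 2(i).

Such initial conditions exist. Take any $n$-neuron realization of $f_*$ and replace $(u,v)$ by $(cu,v/c)$ with $c$ large.

**Disconnected neurons.** Networks of the form $((u,0),\,A\oplus A_1,\,(v,0))$ are the fixed points of the orthogonal symmetry $\operatorname{diag}(I_n,-I_{N-n})$ of $J$. They therefore form an invariant set of the flow. On this set $J$ does not depend on $A_1$, so $A_1$ stays constant and $(u,A,v)$ follows the $n$-neuron flow. Every disconnected network described in Theorem 2(ii) thus starts a successful run.

**Openness.** Consider a successful run. By continuity of the flow over finite times, we may assume that $J<J_{\rm th}$ initially. Let $K_0$ be a compact stable set containing its spectrum at all times. Choose $c>0$ so that the closed $3c$-neighborhood $K$ of $K_0$ is stable. Choose $C_0>|\theta(0)|$ and $J_0\in(J(\theta(0)),J_{\rm th})$.

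By Section E.3, there is a time $\tau_0$ after which the spectrum moves by at most $c$ on every admissible solution. A run that starts close enough to the given one exists on $[0,\tau_0]$ and keeps its spectrum within $c$ of $K_0$ there. For as long as that spectrum remains in $K$, it then remains within $2c$ of $K_0$. By continuity it never leaves $K$, and by (A1) the run exists for all time. The nearby run is therefore successful, which completes the proof of Theorem 2. ∎
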